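\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{Covariate adjustment in randomised trials when the fit need not converge: convex working models and a fourth root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\etal}{\textit{et al }}
\newcommand{\Var}{\mbox{Var}}
\newcommand{\Cov}{\mbox{Cov}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\im}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Covariate adjusted estimates of mean response tolerate a wrong working model, but the usual justification of their confidence intervals assumes that the fitted model converges to a non-random limit. We show that convexity can replace this assumption. We consider models with $p$ parameters, fitted by minimising a non-negative convex loss, whose predictions are bounded, have parametric complexity and are controlled by the curvature of the loss. Examples are logistic and probit regression and, with capped predictions and mild conditions on follow-up, linear, Poisson and fixed dispersion negative binomial regression. For $n$ i.i.d.\ patients with uniformly square integrable outcomes, the augmented estimator has error $O_p\{n^{-1/2}+(p/n)^{2/3}\log n\}$. If its variance is non-degenerate and $p^4\log^3 n=o(n)$, its Wald interval has correct asymptotic coverage. This holds under simple randomisation, stratified permuted blocks with $o(\sqrt n)$ strata, and covariate adaptive schemes with fixed strata whose imbalances are asymptotically normal and independent of the stratum sizes. It requires no sample splitting and no condition on the distribution of the adjustment covariates. Both exponents are sharp. We construct stratified trials in which main effects logistic regression has a systematic error of order $(p/n)^{2/3}$, so that coverage fails once $p$ is of order $n^{1/4}$.
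\end{abstract}

\section{Introduction}
Covariate adjustment is attractive in a randomised trial because it promises extra precision at little cost in assumptions. Regulatory guidance asks that an adjusted analysis be valid under about the same minimal assumptions as the unadjusted one \cite{FDA}. Bartlett \cite{Bartlett} compared two ways of estimating the mean outcome under each treatment with this aim in view. The first, advocated by Qu and Luo \cite{Qu}, averages the predictions of a fitted regression over all patients. It is consistent under misspecification when the regression is a canonical generalised linear model (GLM) \cite{Rosenblum}. The second uses the predictions to augment the crude mean \cite{Zhang2008}. It agrees with the first for canonical GLMs, and can also be used with other models, such as the negative binomial regressions common in asthma trials. Bartlett gave a variance estimator for it, and asked when this remains valid under covariate adaptive randomisation.

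These results free the analyst from believing the model, but they make assumptions about its fit. Bartlett works with the probability limit of the estimated coefficients. The more general theory of Guo and Basse \cite{Guo} requires the fitted predictions to approach a non-random function. So does the theory for covariate adaptive randomisation developed by Wang \etal \cite{Wang} and Bannick \etal \cite{Bannick}, following Bugni \etal \cite{Bugni}. In \cite{Bannick} this is required even with cross-fitting. The crude analysis needs nothing of the kind, and a few outlying covariate values can make the assumption fail in a three parameter logistic regression.

Results on the permissible number $p$ of parameters rest on similar conditions. Zhang, Liu and Chu \cite{ZhangLiuChu} bound the leading term of the bias, at a fixed distribution, by a multiple of $p/n$. This points to the familiar requirement $p=o(\sqrt n)$. Zhao \etal \cite{Zhao} go further with a jackknife estimator, assuming bounded covariates, bounded coefficients and a well conditioned design.

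Here we ask what can be guaranteed when such conditions are dropped. For convex losses with bounded predictions, under the conditions of Sections \ref{setting}--\ref{inference}, we prove that Wald intervals are valid whenever $p^4\log^3n=o(n)$. The adjustment covariates need have no moments, the minimiser need not exist, and the fit may remain random in the limit. To our knowledge a result of this generality is new even for fixed $p$. We also show that in this class the worst case systematic error is of order $(p/n)^{2/3}$, up to a logarithm. The critical number of parameters is therefore about $n^{1/4}$.

The proof replaces the missing limit by a draw from a heavily tempered likelihood. Randomising a fit in this way is the exponential mechanism of differential privacy \cite{McSherry}, and algorithmic stability has been used before in place of sample splitting \cite{Chen,Zrnic}. The usual stability argument for this mechanism bounds the effect of each observation on the loss, which is impossible here. Our main tool is a deterministic bound on the total influence of all the observations, valid for arbitrary non-negative convex losses.

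Section \ref{setting} describes the trial and the estimators, and Section \ref{models} the working models. Section \ref{inference} gives the main results, and Section \ref{stratified} applies them to Bartlett's question. Section \ref{barrier} shows that the exponents cannot be improved. We discuss the results in Section \ref{discussion}. Proofs are in the appendices.

\section{Marginal mean estimation}
\label{setting}
\subsection{Patients and randomisation}
There are finitely many treatments $z$, with fixed allocation proportions $\pi_z>0$. A patient has baseline covariates $X$, and under treatment $z$ would have outcome $Y^z$ and follow-up time $T^z\in(0,1]$. We set $T^z=1$ if follow-up is irrelevant. These variables are i.i.d.\ across the $n$ patients. We observe $O_i=(X_i,Z_i,Y_i,T_i)$, where $Z_i$ is the assigned treatment. Define
\[
\mu(z)=\frac{E(Y^z)}{E(T^z)},\qquad e^z=\frac{Y^z-\mu(z)T^z}{E(T^z)}.
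\]
Thus $\mu(z)$ is the marginal mean or the marginal event rate.

The distribution of a patient and the working model may both change with $n$, so our limit statements hold uniformly over the classes described. Throughout, $K\ge1$ is a fixed constant. We assume:
\begin{itemize}
\item[(A)] $E(T^z)\ge 1/K$, and $(Y^z)^2$ is uniformly integrable as $n$ varies.
\end{itemize}
If the law of $Y^z$ is fixed, the second requirement just says that its variance is finite.

One component of $X$ is a stratum $S\in\{1,\dots,L\}$, with $q_s=P(S=s)$. Given the strata of all patients, the assignments are independent of the remaining patient variables. Let $n_s$ count the patients in stratum $s$, and $n_{sz}$ those among them assigned to $z$. Let $D$ be the vector of imbalances $D_{sz}=n_{sz}-\pi_zn_s$. We assume one of the following.
\begin{itemize}
\item[(R1)] $L$ and the probabilities $q_s>0$ are fixed, and $D=O_p(\sqrt n)$.
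\item[(R2)] $L=o(\sqrt n)$, and each stratum has its own independent list of randomly permuted blocks. The blocks have a fixed size $b$, with $b\pi_z$ places for treatment $z$.
\end{itemize}
Condition (R1) covers simple randomisation and the usual covariate adaptive schemes; see \cite{Bannick}. Under (R1), we say that the scheme has \emph{imbalance covariance} $\Omega$ if $n^{-1/2}D$ and the vector $n^{-1/2}(n_s-nq_s)$ converge jointly to independent limits, the first being $N(0,\Omega)$. For simple randomisation this is the block diagonal matrix $\Omega_{\rm SR}$ with blocks $q_s\{\mathrm{diag}(\pi)-\pi\pi^T\}$. Under (R2) we define the imbalance covariance to be $\Omega=0$.

\subsection{Estimators}
Let $h(X,z,\hat\beta)$ be a fitted prediction, and $\hat\pi_z$ the proportion of patients assigned to $z$. In Bartlett's notation, the crude, standardised and augmented estimators are
\begin{gather*}
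\hat\mu_1(z)=\frac{\sum_i1(Z_i=z)Y_i}{\sum_i1(Z_i=z)T_i},\qquad
\hat\mu_2(z)=\frac1n\sum_ih(X_i,z,\hat\beta),\\
\hat\mu_3(z)=\hat\mu_1(z)-\frac1n\sum_i\frac{1(Z_i=z)-\hat\pi_z}{\hat\pi_z}\,h(X_i,z,\hat\beta).
\end{gather*}
Our results concern $\hat\mu_3(z)$. It equals $\hat\mu_2(z)$ when $T=1$ and $h$ is the maximum likelihood prediction from a canonical GLM with an intercept for each treatment \cite{Bartlett}.

\section{Convex working models}
\label{models}
\subsection{Specification and estimation}
The parameter $\beta\in\mathbb R^p$, where $1\le p\le n$, is estimated using the criterion
\[
F(\beta)=\sum_{i=1}^n\ell(O_i,\beta)+J(\beta).
\]
The penalty $J$ is a non-random, finite, non-negative convex function with $J(0)=0$, and may be zero. Write $O^z=(X,z,Y^z,T^z)$. We require three properties.
\begin{itemize}
\item[(W1)] The loss $\ell(O,\cdot)$ is finite, non-negative and convex, and $E\{\ell(O^z,0)\}\le K$ for each $z$.
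\item[(W2)] There is an indicator $A(O)$ with $P\{A(O^z)=1\mid X\}\ge1/K$ such that, for all $\beta,\beta'$,
\[
A(O)\{h(X,Z,\beta)-h(X,Z,\beta')\}^2\le K\left\{\ell(O,\beta)+\ell(O,\beta')-2\ell\left(O,\tfrac{\beta+\beta'}2\right)\right\}.
\]
\item[(W3)] We have $|h|\le K$. At any $n$ values of $(X,Z)$, the vectors of predictions obtained as $\beta$ varies can be covered by $n^{Kp}$ balls of radius $1/n$ in the maximum norm.
\end{itemize}
The estimate $\hat\beta$ may be any function of the data such that
\begin{equation}
F(\hat\beta)-\inf_\beta F(\beta)=O_p(\varepsilon_n)\label{tolerance}
\end{equation}
for a non-random tolerance $\varepsilon_n$. Estimates with $\varepsilon_n=1$ always exist, even if the data are separated or the covariates collinear. We take all functions and suprema below to be measurable.

\subsection{Examples}
Suppose that $\ell=\rho(Y,T,\eta)$ and $h=g(\eta)$, where $\eta=d(X,Z)^T\beta$ for an arbitrary vector of terms $d(X,Z)$. The moment condition in (W1) then does not involve the covariates. Suppose also that $g$ is bounded, non-decreasing and $K$-Lipschitz, and that $\rho''\ge Ag'/K$, with derivatives taken in $\eta$. For $\eta<\eta'$ the braces on the right of (W2) equal
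\[
\int_\eta^{\eta'}\rho''(t)\min(t-\eta,\eta'-t)\,dt
\ge\frac A{K^2}\int_\eta^{\eta'}g'(t)\min\{g(t)-g(\eta),g(\eta')-g(t)\}\,dt
=\frac{A\{g(\eta')-g(\eta)\}^2}{4K^2}.
\]
Also, the predictions at $n$ points, rounded to multiples of $1/n$, are determined by the signs of $m=O(n^2)$ affine functions of $\beta$. There are at most $(2m+1)^p$ such sign patterns. So (W2) and (W3) hold after enlarging $K$. This covers the following models.
\begin{enumerate}
\item Logistic and probit regression, with their usual predictions and $A=1$.
\item Least squares, with predictions truncated to a fixed interval and $A=1$.
\item Poisson and negative binomial regression with offset $\log T$, and predictions $\min(e^\eta,M)$ for a fixed cap $M$. The losses are half the Poisson deviance and, for fixed shape $\omega$,
\[
\ell_\omega=Y\log\{1+\omega/(Te^\eta)\}+\omega\log(1+Te^\eta/\omega).
\]
We take $A=1(T\ge t_0)$. We need $E\{Y^z\log(1/T^z)\}$ to be bounded, and $P(T^z\ge t_0\mid X)\ge t_0$ for a fixed $t_0>0$.
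\end{enumerate}
A cap does not alter the fitting, and has no effect on the estimate if no prediction exceeds it.

The tolerance in \eqref{tolerance} accommodates several common practices. Choosing the best subset of the $p$ terms by AIC or BIC gives $\varepsilon_n=p\log n$. The negative binomial shape may be replaced by any estimate with $\hat\omega-\omega=O_p(n^{-1/2})$. Indeed $\ell_{\hat\omega}$ and $\ell_\omega$ agree to within the factor $\max(\hat\omega/\omega,\omega/\hat\omega)$, and $\inf F=O_p(n)$, so that $\varepsilon_n=\sqrt n$.

\subsection{A fit with no non-random limit}
Let $X=\pm1$ with equal probability, with $P(Y=1\mid X)=0.5+0.4X$ in both of two arms, except that with probability $1/n$ a patient has $X=-n/10$ and $Y=1$. Fit a main effects logistic regression with slope $\beta_X$. Each exceptional patient adds $\max(\beta_X,0)/10+o(1)$ to $F/n$. The fitted probability at $X=1$ therefore converges in distribution to $\max(0.9-N/10,\,0.5)$, where $N$ is Poisson with mean one. The theory of \cite{Guo,Wang,Bannick} does not apply to this example, but the results below do.

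\section{Inference without a limiting fit}
\label{inference}
\subsection{Consistency}
\begin{theorem}
\label{rate}
Assume (A), (W1)--(W3), \eqref{tolerance}, and either (R1) or (R2). Then
\[
\hat\mu_3(z)-\mu(z)=O_p\left\{\frac1{\sqrt n}+\left(\frac pn\right)^{2/3}\log n+\frac{(\varepsilon_n\,p\log n)^{1/2}}n\right\}.
\]
\end{theorem}

\subsection{Variance and confidence intervals}
Fix coefficients $c_z$, and put $\mu_c=\sum_zc_z\mu(z)$ and $\hat\mu_c=\sum_zc_z\hat\mu_3(z)$. Let $\bar T_z$ be the mean follow-up in arm $z$, and define
\[
\hat\psi_i=\sum_zc_z\left[\frac{1(Z_i=z)}{\hat\pi_z}\,\frac{Y_i-\hat\mu_3(z)T_i}{\bar T_z}-\frac{1(Z_i=z)-\hat\pi_z}{\hat\pi_z}\{h(X_i,z,\hat\beta)-\hat\mu_2(z)\}\right].
\]
The i.i.d.\ variance estimator is $\hat V/n$, where $\hat V=n^{-1}\sum_i\hat\psi_i^2$. For a single mean this is Bartlett's estimator, with $\hat\mu_3(z)$ multiplied by $T_i$ as in his estimating function.

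To allow for the design, let $\hat r_{sz}$ be the mean of $\hat\psi_i$ in stratum $s$ and arm $z$, minus its mean in stratum $s$. We set $\hat r_{sz}=0$ for an empty cell. Put
\[
\hat V_\Omega=\hat V-\sum_{s,z}\frac{n_{sz}}n\hat r_{sz}^2+\hat r^T\Omega\hat r.
\]
Corrections of this form are familiar when the fit has a limit \cite{Bugni,Wang,Bannick}. Under simple randomisation $\hat V_\Omega-\hat V=o_p(1)$. We exclude a vanishing variance by assuming:
\begin{itemize}
\item[(N)] Either $\mu_c=\mu(z)$ for some $z$ with $\Var(e^z)\ge1/K$, or $\sum_zc_z^2E\{\Var(e^z\mid X)\}\ge1/K$.
\end{itemize}

\begin{theorem}
\label{main}
Assume the conditions of Theorem \ref{rate}, together with (N) and
\begin{equation}
p^4\log^3n=o(n),\qquad\varepsilon_n\,p\log n=o(n).\label{growth}
\end{equation}
If the randomisation scheme has imbalance covariance $\Omega$, then
\[
\frac{\hat\mu_c-\mu_c}{(\hat V_\Omega/n)^{1/2}}\to N(0,1)\quad\mbox{in distribution.}
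\]
\end{theorem}

Neither $\hat V_\Omega$ nor the law of $\sqrt n(\hat\mu_c-\mu_c)$ need converge. The proof, in Appendix \ref{theory}, compares $\hat\beta$ with a draw $\check\beta$ from a density essentially proportional to $\exp(-F/\tau)$. Up to logarithms, the draw acts as though it were independent of the data when $\tau\gg\sqrt n$. It gives the same estimate as $\hat\beta$, to first order, when $\tau\ll n/p^2$. Both requirements can be met when $p\ll n^{1/4}$. The draw is used only in the proof.

\section{Stratified randomisation}
\label{stratified}
We can now give conditions for the validity of the i.i.d.\ variance estimator which make no reference to a limiting fit. Write $\hat V_0$ for $\hat V_\Omega$ with $\Omega=0$.

\begin{corollary}
\label{iid}
Assume the conditions of Theorem \ref{rate}, (N) and \eqref{growth}. Consider the two sided Wald interval for $\mu_c$ with variance $\hat V/n$.
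\begin{enumerate}
\item[(a)] If the scheme has imbalance covariance $\Omega$ and $\Omega_{\rm SR}-\Omega$ is positive semidefinite, the asymptotic coverage is at least nominal. This includes stratified permuted blocks under (R2).
\item[(b)] If $\hat V-\hat V_0=o_p(1)$, the coverage tends to the nominal level, whether or not the scheme has an imbalance covariance.
\end{enumerate}
\end{corollary}

The difference $\hat V-\hat V_0$ measures the variation between strata which the working model has left unexplained. The condition in (b) is a sample counterpart of the universal applicability condition of Bannick \etal \cite{Bannick}.

\section{The fourth root barrier}
\label{barrier}
The exponents in Theorems \ref{rate} and \ref{main} are attained by a standard analysis.

\begin{theorem}
\label{sharp}
Let $p\to\infty$ with $p=o(\sqrt n)$. There is a sequence of two arm trials with binary outcomes, equal allocation and stratified permuted blocks, satisfying (A), (R2) and (N) for $\mu(1)$, with the following property. A main effects logistic regression with $p$ parameters has a unique maximum likelihood estimate with probability tending to one, and
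\[
\hat\mu_2(1)=\hat\mu_3(1)=\mu(1)+(V/n)^{1/2}\zeta_n+\{\gamma+o_p(1)\}(p/n)^{2/3}.
\]
Here $\gamma$ and $V$ are positive constants, $\zeta_n\to N(0,1)$ in distribution, and both $\hat V$ and $\hat V_\Omega$ tend to $V$ in probability. The same conclusion holds for a sequence of trials with simple randomisation, using a logistic regression whose terms depend jointly on the covariates and treatment.
\end{theorem}

In these trials the Wald interval has asymptotic coverage below the nominal level if $\liminf p/n^{1/4}>0$. Its coverage tends to zero if $p/n^{1/4}\to\infty$.

In the construction, given in Appendix \ref{lower}, a small fraction of patients have extreme covariates and badly predicted outcomes. Their chance allocation determines most of the slopes. Blocking then ties their allocation to that of the ordinary patients whose predictions depend on those slopes.

\section{Discussion}
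\label{discussion}
For the convex working models considered here, with a moderate number of parameters, the validity of an adjusted analysis does not depend on the covariates being well behaved. Nor does it depend on which approximate minimiser the software or the analyst selects, provided its tolerance satisfies \eqref{growth}. Poorly behaved covariates may still cost precision, and we make no claim that adjustment always reduces the variance.

The fourth root barrier is a worst case over models, distributions and designs. In Theorem \ref{sharp} the extreme covariate values grow with $n$, and the strata are not entered as a factor in the regression. Particular analyses may tolerate more parameters. A logarithmic gap remains between our upper and lower bounds, and the results do not give a numerical rule for small trials.

We have assumed complete outcomes and capped any unbounded predictions. Non-convex fitting is covered only when the result satisfies \eqref{tolerance} for some convex criterion. In particular, we have not shown that joint maximum likelihood estimation of the negative binomial coefficients and dispersion always does so.

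\appendix

\section{Three lemmas}
Write $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$. The constant $C$ may change from line to line, but never depends on $n$ or $p$.

\subsection{Total influence under convexity}
We use three published facts about a log-concave probability density on $\mathbb R^p$ with covariance $\Sigma$. Write $|a|_\Sigma=(a^T\Sigma a)^{1/2}$.
\begin{itemize}
\item[(L1)] Every closed half-space containing the mean has probability at least $1/e$ \cite{Lovasz}.
\item[(L2)] For $a\ne0$, the density of $a^T\beta$ is at most $1/|a|_\Sigma$ \cite{Lovasz}.
\item[(L3)] If $f$ is locally Lipschitz with median zero, then $E|f|\le C\sqrt{\log(2p)}\,E|\nabla f|_\Sigma$, with $C$ universal. This is the functional form of Klartag's isoperimetric bound \cite{Klartag}.
\end{itemize}
The next lemma is an analogue, for distributions, of the fact that a convex programme in $p$ variables has at most $p$ support constraints \cite{Calafiore}.

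\begin{lemma}
\label{influence}
Let $u_0,\dots,u_n$ be finite non-negative convex functions on $\mathbb R^p$, with $\int e^{-u_0}<\infty$, and put $U=\sum_{i=0}^nu_i$. Let $\nu$ and $\nu_{-i}$ have densities proportional to $e^{-U}$ and $e^{-U+u_i}$. Then $E_\nu U\le\min U+p$ and
\[
\sum_{i=1}^n\|\nu-\nu_{-i}\|\le C\sqrt{\log(2p)}\,(p+\min U).
\]
\end{lemma}

\begin{proof}
Integration by parts along rays from any point $\beta_0$ gives
\begin{equation}
E_\nu\{\nabla U(\beta)^T(\beta-\beta_0)\}=p.\label{parts}
\end{equation}
Taking $\beta_0$ to minimise $U$ and using convexity proves the first claim.

Let $\bar\beta$ be the mean of $\nu$. Put $m_i=E_\nu u_i$ and $\kappa_i=E_\nu\{\nabla u_i(\beta)^T(\beta-\bar\beta)\}$. By convexity and Jensen's inequality,
\begin{equation}
\nabla u_i(\beta)^T(\beta-\bar\beta)\ge u_i(\beta)-u_i(\bar\beta)\ge u_i(\beta)-m_i\ge-m_i.\label{below}
\end{equation}
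Hence every $\kappa_i$ is non-negative, and $\sum_{i\ge1}\kappa_i\le p$ by \eqref{parts}. Since $\sum_im_i\le\min U+p$, it suffices to prove
\begin{equation}
\|\nu-\nu_{-i}\|\le C\sqrt{\log(2p)}\,(\kappa_i+m_i).\label{one}
\end{equation}

Fix $i\ge1$ and drop the subscript from $u_i,m_i,\kappa_i$. We may assume $m>0$. The function $N(s)=E_\nu e^{su}$ is finite and continuous on $[0,1]$, with $N(0)=1$. Take the largest $s\in(0,1]$ with $N(s)\le4/3$, and let $\nu^*=e^{su}\nu/N(s)$. This distribution is log-concave, and $\nu^*\ge3\nu/4$. Let $\Sigma$ be its covariance. We have
\[
\|\nu-\nu_{-i}\|\le4\{1-1/N(s)\}=4E_{\nu^*}(1-e^{-su}).
\]
For $s=1$ this follows from $\nu_{-i}\ge\nu/N(1)$, and for $s<1$ the right side equals one.

Put $t=4m$, so that $\nu(u>t)\le1/4$ and $\nu^*(u\le t)\ge9/16$. The non-negative function $f=e^{-st}-e^{-s\max(u,t)}$ thus has median zero under $\nu^*$, and $1-e^{-su}\le t+f$. Applying (L3) to $\nu^*$, and using $e^{-su}\nu^*\le\nu$, gives
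\begin{equation}
\|\nu-\nu_{-i}\|\le16m+C\sqrt{\log(2p)}\,E_\nu\{1(u>t)|\nabla u|_\Sigma\}.\label{cheeger}
\end{equation}

Now take a point of differentiability $\beta$ with $u(\beta)>t$, and let $a=\nabla u(\beta)$. The set $\{\beta':a^T\beta'\ge a^T\beta\}$ lies in $\{u>t\}$, so it has $\nu$ probability at most $1/4$. In particular $a\neq0$. By (L1), the slab $\{\beta':a^T\bar\beta\le a^T\beta'<a^T\beta\}$ has $\nu$ probability at least $1/e-1/4$, and hence $\nu^*$ probability at least $1/12$. Applying (L2) to $\nu^*$ gives $|a|_\Sigma\le12\,a^T(\beta-\bar\beta)$. By \eqref{below}, the expectation in \eqref{cheeger} is therefore at most $12(\kappa+m)$. This proves \eqref{one}.
\end{proof}

\subsection{Sums evaluated at a random parameter}
\begin{lemma}
\label{decouple}
Let $O_1,\dots,O_n$ be independent, and let $\check\beta$ have conditional law $Q$ given them. For each $i$ let $Q_{-i}$ be a law depending only on $(O_j)_{j\ne i}$, and put $B=\sum_iE\|Q-Q_{-i}\|$. Suppose that $|\phi_i|\le R$ and $E\phi_i(O_i,\beta)=0$ for every fixed $\beta$. Put $G=\sum_i\phi_i(O_i,\check\beta)$ and $v(\beta)=n^{-1}\sum_iE\phi_i(O_i,\beta)^2$. Then
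\begin{enumerate}
\item[(a)] $E|G|\le2R(\sqrt n+B)$;
\item[(b)] for every complex function $w$ with $|w|\le1$,
\[
\left|E\left[w(\check\beta)\left\{e^{\im G/\sqrt n}-e^{-v(\check\beta)/2}\right\}\right]\right|\le C_R(1+B)/\sqrt n,
\]
where $C_R$ depends only on $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a function of the data and $\beta$ is bounded by $a$, and has mean zero over $O_i$ when its other arguments are fixed. Its expectation vanishes if $\beta$ is drawn from $Q_{-i}$. At $\check\beta$ its expectation therefore has modulus at most $2aE\|Q-Q_{-i}\|$.

For (a), let $f(x)$ be $x/(R\sqrt n)$ truncated to $[-1,1]$. Then
\[
|G|\le R\sqrt n+Gf(G)\le2R\sqrt n+\sum_i\phi_if(G-\phi_i),
\]
and the preceding observation applies to each summand with $a=R$.

For (b), let $\chi_i(\beta)=E\exp\{\im\phi_i(O_i,\beta)/\sqrt n\}$. We have
\[
e^{\im G/\sqrt n}-\prod_i\chi_i=\sum_i\left(e^{\im\phi_i/\sqrt n}-\chi_i\right)\prod_{j<i}e^{\im\phi_j/\sqrt n}\prod_{j>i}\chi_j.
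\]
After multiplication by $w$, the observation applies to each summand with $a=2R/\sqrt n$. Taylor expansion gives $|\prod_i\chi_i-e^{-v/2}|\le C_R/\sqrt n$, uniformly in $\beta$.
\end{proof}

\subsection{Uniform deviations}
The last lemma is a standard offset symmetrisation bound, as in \cite{Liang}.

\begin{lemma}
\label{offset}
Let $O_1,\dots,O_n$ be independent. Let $\mathcal F$ be a class of functions bounded by $R$ which, on any $n$ points, is covered by $e^H$ maximum norm balls of radius $R/n$, where $H\ge1$. For $0<\epsilon\le1/R$,
\[
E\sup_{f\in\mathcal F\cup\{0\}}\left[\Big|\sum_i\{f(O_i)-Ef(O_i)\}\Big|-\epsilon\sum_i\{f(O_i)^2+Ef(O_i)^2\}\right]\le CH/\epsilon.
\]
In particular, for a sum over $m\le n$ of the observations, $E\sup_f|\sum\{f(O_i)-Ef(O_i)\}|\le CR\sqrt{mH}$.
\end{lemma}

\begin{proof}
Introducing an independent copy of the sample and random signs $\sigma_i$ bounds the left side by $2E\sup_f\{|\sum_i\sigma_if(O_i)|-\epsilon\sum_if(O_i)^2\}$. For a fixed vector $(f_i)$,
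\[
E\exp\Big\{2\epsilon\Big(\sum_i\sigma_if_i-\epsilon\sum_if_i^2\Big)\Big\}\le1.
\]
The expected maximum over the centres of the cover, their negatives and zero is thus at most $CH/\epsilon$. Passing to the cover costs at most $3R\le3/\epsilon$. For the last claim take $\epsilon=\sqrt{H/m}/R$ if $m\ge H$. If $m<H$ it is trivial.
\end{proof}

\section{Asymptotic theory for $\hat\mu_3(z)$}
\label{theory}
\subsection{Notation and a decomposition}
Put $\Lambda=p\log n$ and $\xi_z=1(Z=z)/\pi_z-1$. Let $P$ be the law of $O$ under simple randomisation. Let $\mathcal A$ denote the strata and assignments of all patients. Given $\mathcal A$, the $O_i$ are independent, with laws $P(\cdot\mid S_i,Z_i)$. Population moments involving $\beta$ are computed with $\beta$ fixed, and then evaluated at any random value shown. Under either (R1) or (R2),
\begin{equation}
\sum_{s,z}|D_{sz}|=O_p(\sqrt n),\qquad\sum_{s,z}|n_{sz}/n-q_s\pi_z|=o_p(1).\label{counts}
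\end{equation}
The second statement uses $E\sum_s|n_s/n-q_s|\le\sqrt{L/n}$. Under (R2) the first sum is $O(L)=o(\sqrt n)$.

For a function $f$ with $E_Pf=0$, define $f_{sz}=E_P(f\mid S=s,Z=z)$, $m_s=\sum_z\pi_zf_{sz}$ and $r_{sz}=f_{sz}-m_s$. Then
\begin{equation}
\sum_if(O_i)=W+M+D^Tr,\qquad W=\sum_i\{f(O_i)-f_{S_iZ_i}\},\qquad M=\sum_im_{S_i}.\label{decomp}
\end{equation}
For non-random $f$, each of the three terms is
\begin{equation}
O_p\{(nE_Pf^2)^{1/2}\}.\label{fixed}
\end{equation}
For $W$ and $M$ this is a variance calculation, and for $D^Tr$ it is immediate under (R1). Under (R2), condition on the patients' strata. The contributions of different strata to $D^Tr$ are independent, have mean zero, and vanish for empty strata. Hence $E(D^Tr)^2\le C\sum_snq_s\sum_zr_{sz}^2\le CnE_Pf^2$.

\subsection{A tempered fit}
Take a non-random $\tau\ge1$. Choose a non-random $\delta>0$, depending on $n$ and on the distribution of the data, such that $\min\{F(\beta)+\delta|\beta|^2\}\le\inf F+1$ with probability at least $1-1/n$. This is possible because the minimum decreases to $\inf F$ as $\delta\downarrow0$. Given the data, draw $\check\beta$ from
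\[
\nu(d\beta)\propto\exp[-\{F(\beta)+\delta|\beta|^2\}/\tau]\,d\beta.
\]
Apply Lemma \ref{influence} with $u_i=\ell(O_i,\cdot)/\tau$ and $u_0=\{J+\delta|\cdot|^2\}/\tau$. It gives $F(\check\beta)-\inf F=O_p(p\tau)$. Since $\min U\le U(0)$, it also gives
\begin{equation}
E\Big(\sum_i\|\nu-\nu_{-i}\|\,\Big|\,\mathcal A\Big)\le B(\mathbf n):=C\sqrt{\log n}\,\Big(p+\tau^{-1}\sum_{s,z}n_{sz}k_{sz}\Big).\label{budget}
\end{equation}
Here $\mathbf n=(n_{sz})$ is the table of counts and $k_{sz}=E\{\ell(O^z,0)\mid S=s\}$. By (W1) and $n_{sz}\le n_s$,
\[
EB(\mathbf n)\le CB_n,\qquad B_n=\sqrt{\log n}\,(p+n/\tau).
\]

We next compare the two fits. Fix $z$. For a pair $\beta,\beta'$ let $\Delta(x)=h(x,z,\beta)-h(x,z,\beta')$ and $\|\Delta\|^2=\sum_sn_sE(\Delta^2\mid S=s)$. By (W2) and convexity,
\[
\sum_iA(O_i)1(Z_i=z)\Delta(X_i)^2\le K\{F(\beta)+F(\beta')-2\inf F\}.
\]
We apply Lemma \ref{offset} three times, conditionally on $\mathcal A$, to classes indexed by $(\beta,\beta')$. By (W3), each has $R\le C$ and $H\le C\Lambda$.

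First take $f=A\,1(Z=z)\Delta^2$, for which $f^2\le4K^2f$, and let $\epsilon$ be a small constant. We obtain $\sum_iE\{f(O_i)\mid\mathcal A\}\le3\sum_if(O_i)+O_p(\Lambda)$, uniformly in the pair. The left side is at least $K^{-1}(\pi_z\|\Delta\|^2-4K^2\sum_s|D_{sz}|)$. So at $(\beta,\beta')=(\hat\beta,\check\beta)$,
\begin{equation}
\|\Delta\|^2=O_p(a_n),\qquad a_n=p\tau+\varepsilon_n+\Lambda+\sqrt n.\label{close}
\end{equation}
Second, $f=\Delta^2$ gives $\sum_i\Delta(X_i)^2=O_p(a_n)$ in the same way. Third, take $f=\xi_z\Delta$, with $\epsilon$ a small multiple of $\sqrt{\Lambda/a_n}$. This gives
\[
\sum_i\xi_{iz}\Delta(X_i)=\pi_z^{-1}\sum_sD_{sz}E(\Delta\mid S=s)+O_p(\sqrt{\Lambda a_n}).
\]
Define $\Gamma_z(\beta)=\sum_i\xi_{iz}\{h(X_i,z,\beta)-Eh(X,z,\beta)\}$. Since $\sum_i\xi_{iz}=\pi_z^{-1}\sum_sD_{sz}$,
\begin{equation}
|\Gamma_z(\hat\beta)-\Gamma_z(\check\beta)|\le O_p(\sqrt{\Lambda a_n})+C\max_s|E(\Delta\mid S=s)|\sum_s|D_{sz}|.\label{transfer}
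\end{equation}
The last term is always $O_p(\sqrt n)$. It is $o(\sqrt n)$ under (R2). By \eqref{close}, it is also $o_p(\sqrt n)$ under (R1) when $a_n=o(n)$.

\subsection{Consistency}
We now prove Theorem \ref{rate}. Apply \eqref{decomp} to the summand of $\Gamma_z(\check\beta)$. Here $M=0$, and $D^Tr=O_p(\sqrt n)$ because $h$ is bounded. Lemma \ref{decouple}(a), applied given $\mathcal A$ with $Q=\nu$, bounds $W$. Together with \eqref{transfer}, this gives
\begin{equation}
\Gamma_z(\hat\beta)=O_p(\sqrt n+B_n+\sqrt{\Lambda a_n}).\label{Gamma}
\end{equation}
We have $\hat\pi_z-\pi_z=O_p(n^{-1/2})$, and $\bar T_z-E(T^z)=o_p(1)$ by \eqref{fixed}. Rearranging the definition of $\hat\mu_3(z)$ therefore gives
\begin{multline}
\hat\mu_3(z)-\mu(z)=\frac{1+o_p(1)}n\sum_i\frac{1(Z_i=z)}{\pi_z}e_i^z-\frac{1+o_p(1)}n\,\Gamma_z(\hat\beta)\\
+O_p(n^{-1/2})\{\hat\mu_2(z)-Eh(X,z,\hat\beta)\}.\label{expand}
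\end{multline}
The first and last terms are $O_p(n^{-1/2})$. Take $\tau=(n/p)^{2/3}$. Then $B_n$, $\sqrt{\Lambda p\tau}$ and $\Lambda$ are all $O(p^{2/3}n^{1/3}\log n)$. Also $(\Lambda\sqrt n)^{1/2}\le\Lambda+\sqrt n$. Substitution in \eqref{Gamma} proves the theorem.

\subsection{Normality}
We turn to Theorem \ref{main}. By \eqref{growth} we can choose $\tau$ with $\sqrt{n\log n}=o(\tau)$ and $\tau=o\{n/(p^2\log n)\}$. Then $B_n=o(\sqrt n)$ and $\Lambda a_n=o(n)$. Define
\[
\psi(O,\beta)=\sum_zc_z\left[\frac{1(Z=z)}{\pi_z}e^z-\xi_z\{h(X,z,\beta)-Eh(X,z,\beta)\}\right].
\]
The last factor in \eqref{expand} is $o_p(1)$ by Lemma \ref{offset}. Thus \eqref{close}--\eqref{expand} and $\sum_i\Delta(X_i)^2=o_p(n)$ give
\begin{equation}
\sqrt n(\hat\mu_c-\mu_c)=\frac1{\sqrt n}\sum_i\psi(O_i,\check\beta)+o_p(1),\qquad\frac1n\sum_i\{\hat\psi_i-\psi(O_i,\check\beta)\}^2=o_p(1).\label{linear}
\end{equation}

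Apply \eqref{decomp} to $f=\psi(\cdot,\beta)$. The $m_s$ do not depend on $\beta$, because $\xi_z$ has mean zero under $P$ given $X$. Put
\[
V_W(\beta)=E_P\Var_P(\psi\mid S,Z),\qquad V_\Omega(\beta)=V_W(\beta)+\sum_sq_sm_s^2+r(\beta)^T\Omega\,r(\beta).
\]
Condition (N) gives $V_\Omega(\beta)\ge V_0(\beta)\ge1/K$ for all $\beta$. In its first case, $\sum_{z'}\pi_{z'}\psi(O^{z'},\beta)=e^z$. Convexity of the variance then gives $V_W\ge E\Var(e^z\mid S)$, while $m_s=E(e^z\mid S=s)$. In its second case, use $V_W\ge E_P\Var_P(\psi\mid X,Z)$.

We may assume that the $e^z$ are uniformly bounded. To see this, truncate and recentre them. By (A), this changes $\psi$ by a function which is free of $\beta$ and has arbitrarily small $L_2(P)$ norm, uniformly in $n$. The effect on the terms of \eqref{decomp} is controlled by \eqref{fixed}. The effect on the variances is also small, since $V_\Omega^{1/2}$ is a seminorm bounded by a multiple of the $L_2(P)$ norm, and $\hat V_\Omega^{1/2}$ is a seminorm bounded by $O_p(1)$ times the empirical $L_2$ norm. We can thus let the truncation level tend to infinity after $n$.

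Fix a real $t$, and let $t(\beta)=t/V_\Omega(\beta)^{1/2}$, which is bounded. Apply Lemma \ref{decouple}(b) given $\mathcal A$. Take as $\phi_i$ the summands of $W$ multiplied by $t(\beta)$, and take $w(\beta)=\exp[\im t(\beta)\{M+D^Tr(\beta)\}/\sqrt n]$. By \eqref{counts}, $v(\beta)-t(\beta)^2V_W(\beta)=o_p(1)$ uniformly in $\beta$. Using \eqref{budget}, we obtain
\begin{equation}
E\exp\Big\{\frac{\im t(\check\beta)}{\sqrt n}\sum_i\psi(O_i,\check\beta)\Big\}
=E\exp\Big[-\frac{t(\check\beta)^2V_W(\check\beta)}2+\frac{\im t(\check\beta)}{\sqrt n}\{M+D^Tr(\check\beta)\}\Big]+o(1).\label{cf}
\end{equation}

It remains to separate $\check\beta$ from the counts. Its law given $\mathcal A$ depends only on the table $\mathbf n$, and we call it $Q_{\mathbf n}$. Define $Q_{\mathbf n}$ for tables of any total size, keeping $\tau$, $\delta$ and $J$ unchanged. Let $\mathbf n-\mathbf 1_{sz}$ be the table with one patient removed from cell $(s,z)$. For every patient $i$ in that cell, $Q_{\mathbf n-\mathbf 1_{sz}}=E(\nu_{-i}\mid\mathcal A)$. So \eqref{budget} implies
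\begin{equation}
\sum_{s,z:\,n_{sz}>0}n_{sz}\|Q_{\mathbf n}-Q_{\mathbf n-\mathbf 1_{sz}}\|\le B(\mathbf n).\label{tables}
\end{equation}

\emph{Under (R1).} Fix $R$, and consider tables whose entries are within $R\sqrt n$ of $nq_s\pi_z$. The $k_{sz}$ are bounded, so by \eqref{tables} adjacent tables have laws at distance $O(B_n/n)$. Any two such tables are joined by $O(\sqrt n)$ steps, and their laws are therefore at distance $O(B_n/\sqrt n)=o(1)$. The observed table is of this kind with probability arbitrarily close to one when $R$ is large. Hence the joint law of $(\mathbf n,\check\beta)$ is within $o(1)$ in total variation of a product law.

Now $M=\sum_s(n_s-nq_s)m_s$, and $m_s$ and $r(\beta)$ are bounded. Characteristic functions converge uniformly on compact sets. By the definition of $\Omega$, the right side of \eqref{cf} is thus
\[
E\exp\{-t(\check\beta)^2V_\Omega(\check\beta)/2\}+o(1)=e^{-t^2/2}+o(1).
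\]
If the term $D^Tr$ is omitted, the same argument needs no limit law for $D$, and gives
\begin{equation}
(W+M)/\{nV_0(\check\beta)\}^{1/2}\to N(0,1).\label{noD}
\end{equation}

\emph{Under (R2).} Here $D^Tr=O(L)=o(\sqrt n)$. Condition on the randomisation lists, so that $\mathbf n$ is a function of the independent variables $S_1,\dots,S_n$. Deleting $S_i=s$ changes the table to $\mathbf n-\mathbf 1_{sz}$, where $z$ is the last entry used on the list for stratum $s$. For this $z$,
\[
n_{sz}\ge\max(1,\lfloor n_s/b\rfloor)\ge n_s/(2b).
\]
By \eqref{tables}, the resulting changes in $Q_{\mathbf n}$ sum over $i$ to at most $2bB(\mathbf n)$. Apply Lemma \ref{decouple}(b) to the variables $S_i$, with $Q=Q_{\mathbf n}$, $\phi_i=t(\beta)m_{S_i}$ and $w(\beta)=\exp\{-t(\beta)^2V_W(\beta)/2\}$. Again the right side of \eqref{cf} tends to $e^{-t^2/2}$.

In both cases we have shown that $\sum_i\psi(O_i,\check\beta)/\{nV_\Omega(\check\beta)\}^{1/2}\to N(0,1)$.

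\subsection{Variance}
By \eqref{linear} we may replace $\hat\psi_i$ by $\psi(O_i,\check\beta)$ in the variance estimators. The classes $\psi(\cdot,\beta)$ and $\psi(\cdot,\beta)^2$ satisfy Lemma \ref{offset} with $H\le C\Lambda$. That lemma and \eqref{counts} give $\hat V-E_P\psi(O,\check\beta)^2=o_p(1)$.

Next apply the lemma within each cell. The errors of the cell means of $\psi$, maximised over $\beta$ and weighted by $n_{sz}/n$, sum to $O_p(\sqrt{L\Lambda/n})=o_p(1)$. With \eqref{counts}, this gives
\begin{equation}
\sum_{s,z}\frac{n_{sz}}n\{\hat r_{sz}-r_{sz}(\check\beta)\}^2=o_p(1).\label{rhat}
\end{equation}
Since $E_P\psi^2=V_W+\sum_sq_sm_s^2+\sum_{s,z}q_s\pi_zr_{sz}^2$, it follows that $\hat V_\Omega-V_\Omega(\check\beta)=o_p(1)$. This completes the proof of Theorem \ref{main}.

For Corollary \ref{iid}(a), we have $\hat V_0\le\hat V$, which deals with (R2). Under (R1),
\[
\hat r^T\Omega\hat r\le\hat r^T\Omega_{\rm SR}\hat r\le\sum_{s,z}q_s\pi_z\hat r_{sz}^2,
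\]
so that $\hat V_\Omega\le\hat V+o_p(1)$. Part (b) is immediate under (R2). Under (R1), its hypothesis and \eqref{rhat} give $r(\check\beta)=o_p(1)$. Hence $D^Tr(\check\beta)=o_p(\sqrt n)$, and the result follows from \eqref{noD}.

\section{Construction for Theorem \ref{sharp}}
\label{lower}
\subsection{The trial}
Put $N=p-3$, $k=(n/N)^{2/3}$ and $\lambda=\sqrt k/5$. The treatments are $z=0,1$, allocated in blocks of a fixed even size, and $T=1$. The linear predictor is $\alpha_Z+\sum_{j=0}^N\beta_jx_j$, and covariates not specified below are zero.

There are $2N$ small strata $(j,\sigma)$, with $1\le j\le N$ and $\sigma=\pm1$, each of probability $k/n$. A patient in stratum $(j,\sigma)$ is equally likely to be of either of two types:
\begin{itemize}
\item \emph{ordinary}, with $x_j=\sigma$ and $Y^z$ Bernoulli$(1/2)$ for both $z$;
\item \emph{extreme}, with $x_j=\sigma\lambda$, $x_0=-\lambda$ and $Y^z=z$.
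\end{itemize}
We call the two strata $(j,\pm1)$ group $j$. One further stratum has the remaining probability, $1-2(N/n)^{1/3}\to1$. In it $x_0=\pm1$ with equal probability, and $P(Y^z=1\mid x_0)=0.5+0.4x_0$.

Conditions (A), (N), (R2) and (W1)--(W3) hold. Since $k\ge n^{1/3}$ eventually, with probability tending to one both outcomes occur in both arms at every covariate value other than the extreme ones. The criterion is then strictly convex and coercive. So the maximum likelihood estimate exists and is unique, and $\hat\mu_2(1)=\hat\mu_3(1)$. Off this event set the estimate to zero.

\subsection{The fit}
Let $A_{j\sigma}$ count the extreme patients with $Y=1$ in stratum $(j,\sigma)$, and let $n_j$ be the size of group $j$. Fix $\alpha_0$, $\alpha_1$ and $\beta_0>0$. The loss of group $j$, minimised over $\beta_j$, lies between
\[
2\lambda\beta_0\min(A_{j+},A_{j-})-Cn_j\quad\mbox{and}\quad\lambda\beta_0(A_{j+}+A_{j-})+Cn_j.
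\]
The upper bound takes $\beta_j=0$. The lower bound uses $\log(1+e^{-\eta})\ge\max(-\eta,0)$ for the extreme patients with $Y=1$. We have
\[
\sum_j(n_j+\lambda|A_{j+}-A_{j-}|)=O_p(Nk)=o_p(n),\qquad\frac\lambda n\sum_{j,\sigma}A_{j\sigma}\to\frac1{10}\quad\mbox{in probability}.
\]
So the profile of $F/n$ converges on $\{\beta_0>0\}$ to the expected loss in the large stratum plus $\beta_0/10$. This limit is strictly convex, with its minimum at $\alpha_0=\alpha_1=0$ and $\beta_0=\beta_0^*$, where $\expit(\beta_0^*)=0.8$. The profile is convex, so $(\hat\alpha_0,\hat\alpha_1,\hat\beta_0)$ converges in probability to this point.

Let $\hat h_i$ be the fitted probability for patient $i$, and let $\sigma_i$ be the sign of that patient's stratum. Put
\[
G_j=\frac\lambda k(A_{j+}-A_{j-})=O_p(1),\qquad R_j=\frac\lambda k\sum_{i\ {\rm extreme\ in\ group}\ j}\sigma_i\hat h_i.
\]
Each small stratum has $k/2+o_p(k)$ ordinary patients. The score equation for $\beta_j$, divided by $k$, therefore reads
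\begin{equation}
\expit(\hat\beta_j)-1/2=G_j-R_j+o_p(1).\label{score}
\end{equation}
In particular $R_j=O_p(1)$. Extreme patients with $\sigma\hat\beta_j\le0$ have fitted probabilities exponentially small in $\lambda$. Since $R_j=O_p(1)$ and $\lambda\to\infty$, the fitted probabilities of the other extreme patients must also tend to zero. This forces $|\hat\beta_j|\le\beta_0^*+o_p(1)$.

Moreover, $R_j$ has the sign of $\hat\beta_j$ up to $o_p(1)$. For any fixed $\epsilon>0$, it is $o_p(1)$ on the event $|\hat\beta_j|\le\beta_0^*-\epsilon$. Writing $[x]$ for $x$ truncated to the interval from $-0.3$ to $0.3$, we conclude from \eqref{score} that
\begin{equation}
\expit(\hat\beta_j)-1/2=[G_j]+o_p(1).\label{slope}
\end{equation}
By symmetry, the error here has the same distribution for all $j$.

\subsection{The estimate}
Let $\hat\mu_3^*(1)$ be the augmented estimator computed with $\beta_0=\beta_0^*$ and all other parameters zero. Theorem \ref{main} applies to it, as a model with zero loss and fixed predictions. Let $\Delta_i$ be the fitted prediction under treatment 1 minus this fixed prediction.

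We have $n^{-1}\sum_i|\Delta_i|=o_p(1)$, and the large stratum holds all but a vanishing fraction of the patients. So for both estimators, $\hat V$ and $\hat V_0$ tend to the variance of $\psi$ in that stratum, which is $V=0.25+0.10$. With $\xi_i=2Z_i-1$,
\[
\hat\mu_3(1)-\hat\mu_3^*(1)=-n^{-1}\sum_i\xi_i\Delta_i+o_p(n^{-1/2}).
\]
In the large stratum $\Delta_i$ takes two values, both $o_p(1)$, and this stratum contributes $o_p(\sqrt n)$ to the sum.

Among patients of a given small stratum and type, $\Delta_i$ is constant and the sum of the $\xi_i$ has second moment $O(k)$. The constant is $o_p(1)$ for extreme patients, and $\sigma[G_j]+o_p(1)$ for ordinary patients by \eqref{slope}. These errors are bounded. By the Cauchy--Schwarz inequality, the small strata therefore contribute
\[
\sqrt k\sum_jH_j[G_j]+o_p(N\sqrt k),\qquad H_j=k^{-1/2}\sum_{i\ {\rm ordinary\ in\ group}\ j}\sigma_i\xi_i.
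\]

In a small stratum of size $n_s$, each arm has $n_s/2+O(1)$ patients. Write the numbers of extreme patients in arms 1 and 0 as $n_s/4+a$ and $n_s/4+a'$. The sum of the $\xi_i$ over ordinary patients is then $a'-a+O(1)$. After division by $\sqrt k$, the variables $n_s-k$, $a$ and $a'$ tend to independent normal variables with variances $1$, $1/8$ and $1/8$. This holds jointly and independently for any fixed number of small strata.

Hence $(G_j,H_j)$ tends to a centred normal pair $(G,H)$ with $\Cov(G,H)=-1/20$, and any two groups are asymptotically independent. The variables $H_j[G_j]$ are exchangeable and have bounded second moments. By truncation and Chebyshev's inequality, their average converges in probability to $E(H[G])$. Gaussian integration by parts gives
\[
E(H[G])=\Cov(G,H)\,P(|G|<0.3)=:-\gamma<0.
\]
Since $N\sqrt k/n=(N/n)^{2/3}$ and $N/p\to1$, the stated expansion follows.

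\subsection{Simple randomisation}
Keep the same groups as covariate categories, but randomise without strata, drop the two types, and set $\lambda=\sqrt k/10$. Under treatment 1, a patient in category $(j,\sigma)$ has the regression terms of an ordinary patient and a Bernoulli$(1/2)$ outcome. Under treatment 0, the patient has the terms of an extreme patient and outcome 1.

The counts $A_{j\sigma}$ are asymptotically doubled and $\lambda$ is halved, so the limiting profile and \eqref{slope} are unchanged. All predictions under treatment 1 in group $j$ are now those of ordinary patients, so $H_j$ is summed over the whole group. Its limiting covariance with $G_j$ is $-1/10$, and the rest of the argument is the same.

\end{document}
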